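# THE LIMITS OF CHARACTERIZING FEATURE REPRESENTATIONS BY $k$-POINT STATISTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A popular way to assess a feature representation is to measure the geometry of a few labeled points at a time. Local alignment and congregation, for example, are statistics of pairs. We ask how far this approach can be improved by using $k$ points and computing every statistic exactly. We study binary tasks, features in the unit ball of unrestricted dimension, and linear classifiers of norm at most $W$. We show that the joint law of the labels and inner products of $k$ points determines the best margin loss up to a worst-case error of $\Theta(\min(1,W/\sqrt k))$, even with unlimited unlabeled data. Up to a constant factor, this is the guarantee obtained by training once on $k$ examples. For every fixed $\epsilon>0$, we also construct two representations of dimension $O(k)$ with identical labeled $k$-point statistics, whose best linear classifiers have error at most $\epsilon$ and at least $1/2-\epsilon$. Finally, we show that the squared loss behaves differently. For $k\ge2$ its worst-case error is $\Theta(\min(1,W^2/k^3))$, and unlimited unlabeled data reduces this to zero.

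## 1 Introduction

Choosing among pre-trained representations would be much easier if their quality could be read off from simple measurements. Anonymous (n.d.) proposes two such measurements. **Congregation** is the probability that two random points embed within distance $\alpha$ of each other. **Local alignment** is the probability that two such points have the same label. That work derives bounds on classifier loss from these quantities and finds that they correlate with the performance of linear classifiers on vision tasks.

There are several natural ways to strengthen this proposal. One could use all radii $\alpha$ at once, look at triples or larger groups of points, or add unlabeled data. It is not obvious how much can be gained. An exact statistic of $k$ points averages over infinitely many $k$-point episodes, so it might reveal far more than any one episode.

In this paper, we determine the worst-case limit of all these improvements, up to constant factors. We call two representations **$k$-twins** if the labels and inner products of $k$ random points have exactly the same joint law under both. They are **strong** twins if this remains true after adding any number of unlabeled points. A measurement based on such statistics must give twins the same score, so the question is how much their losses can differ. Table 1 gives the answer.

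| Loss | $k$-twins | Strong $k$-twins |
|---|---|---|
| Margin loss (Theorem 2) | $\Theta(\min(1,W/\sqrt k))$ | $\Theta(\min(1,W/\sqrt k))$ |
| Squared loss, $k\ge2$ (Theorem 3) | $\Theta(\min(1,W^2/k^3))$ | $0$ |

Table 1: The largest difference between the optimal losses of twins. Labels are binary, features lie in a unit ball of any dimension, and classifiers are linear with norm at most $W$. All implied constants are absolute.

The difference can also be qualitative. For fixed $\epsilon$, Theorem 1 gives $k$-twins of dimension $O(k)$ such that a linear classifier has error at most $\epsilon$ on one, while every linear classifier has error at least $1/2-\epsilon$ on the other. The linear relation between $k$ and the dimension is optimal.

## 2 Related work

**Predicting transferability:** Our starting point is Anonymous (n.d.), whose definitions we use but whose theorems we do not need. Other pairwise measurements include kernel-target alignment (Cristianini et al., 2001) and uniformity (Wang & Isola, 2020). H-score (Bao et al., 2019) and TransRate (Huang et al., 2021) use class means and covariances. The example in Theorem 1 matches the population versions of all of these.

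**Reconstructing geometry from distances:** A metric measure space is determined by the laws of its $k$-point distance matrices for all $k$ together (Gromov, 1999). Pairwise distances alone do not suffice (Boutin & Kemper, 2004; Mémoli & Needham, 2022). These results concern whether two spaces are isometric. We instead ask how much a downstream loss can differ at each finite $k$. To our knowledge, the rates in Table 1 have not been determined before.

**Estimating learnability:** The closest lower bounds concern sample size. Kong & Valiant (2018) study how many samples are needed to estimate the loss of the best linear model. Blais et al. (2021) show that testing linear separability in dimension $f$ needs $\Omega(f/\log f)$ samples, and Chen et al. (2026) improve this to the optimal $\Omega(f)$. Such results limit what can be seen in one sample. We need two fixed distributions that remain indistinguishable after arbitrarily many separate samples. Section 7 shows that the two requirements can lead to different exponents.

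**Locally indistinguishable structures:** We borrow the idea of hiding an inconsistent system of parity equations behind local symmetries from Cai et al. (1992). Atserias & Dawar (2019) give a version with a large gap in satisfiability. Local satisfiability of random systems (our Claim 2) is a standard argument (Bogdanov et al., 2002; Tulsiani, 2009). The Hadamard predicate is from Samorodnitsky & Trevisan (2000), and Daniely et al. (2014) use a pairwise independent distribution with a lopsided majority to show conditional hardness of learning halfspaces. Our contribution is to turn these ingredients into exact Euclidean twins that attain the optimal rate, even with a common unlabeled distribution.

For the squared loss, we use the moments studied by Kong & Valiant (2018) and a Krylov approximation as in Carmon & Duchi (2018). We combine these with the classical device of cancelling large eigenvalues (Axelsson & Lindskog, 1986). The matching example is modeled on paths and cycles with the same small subgraphs (Spinoza & West, 2019).

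## 3 Problem setup

A task is a distribution over inputs $x$ and labels $y\in\{-1,1\}$. A representation is a map $\phi$ into $\mathbb R^f$ with $\|\phi(x)\|\le1$. We write $v=\phi(x)$ and work with the law $P$ of $(v,y)$.

Any two laws $P,P'$ with the same label distribution describe two representations of a single task. Indeed, draw $y$, draw $v$ and $v'$ from their conditional laws, and let $\phi,\phi'$ be the two projections of $x=(v,v')$. All our examples have balanced labels.

As in Anonymous (n.d.), the **margin loss** is $l(t)=\min(1,\max(0,1-t))$. We study

$$L_W(P)=\min_{\|w\|\le W}\mathbb E\,l(y\langle w,v\rangle),\qquad Q_W(P)=\min_{\|w\|\le W}\mathbb E\,(y-\langle w,v\rangle)^2 .$$

Both lie in $[0,1]$. We write $\operatorname{err}(P)$ for the least zero-one error of an affine classifier $\operatorname{sign}(\langle w,v\rangle+w_0)$, with no norm constraint and with $\operatorname{sign}(0)=-1$. Thus $\operatorname{err}(P)\le L_W(P)$. We also write $t_+=\max(t,0)$ and $[n]=\{1,\dots,n\}$.

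We use two standard facts about a sample of $m$ independent points.

* **VC bound.** The expected supremum, over affine classifiers on $\mathbb R^f$, of the absolute difference between training error and true error is at most $C_0\sqrt{(f+1)/m}$. Here $C_0\ge1$ is an absolute constant (Vershynin, 2018, Theorem 8.3.23).
* **Rademacher bound.** The expected supremum, over $\|w\|\le W$, of the true margin loss minus the training margin loss is at most $2W/\sqrt m$. This follows from symmetrization, contraction and the complexity bound for linear classes (Mohri et al., 2018).

## 4 Two notions of twin representations

What can a geometric measurement of $k$ labeled points see? At most, it sees their labels and all their inner products. We allow it to know the entire distribution of this information.

**Definition 1.** *Let $(v_i,y_i)$ be independent draws from $P$. The **$(k,u)$-profile** of $P$ is the joint law of $(y_i)_{i\le k}$ and $(\langle v_i,v_j\rangle)_{i,j\le k+u}$. Two laws are **$k$-twins** if their $(k,0)$-profiles are equal.*

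Local alignment and congregation are

$$p_a(\alpha)=\Pr(y_1=y_2\mid\|v_1-v_2\|\le\alpha),\qquad p_c(\alpha)=\Pr(\|v_1-v_2\|\le\alpha).$$

Hence 2-twins have the same $p_a$ and $p_c$ at every radius. Similarly, consider a learner whose predictions depend on the features only through inner products. Its expected test loss after training on fewer than $k$ examples is the same on $k$-twins.

Unlabeled data is often plentiful, which motivates a second notion.

**Definition 2.** *Two laws are **strong $k$-twins** if their $(k,u)$-profiles are equal for every $u\ge0$.*

We will build twins out of blocks, such that any $k$ blocks can be matched by an orthogonal map. Below, such a map acts on features and leaves labels unchanged.

**Claim 1.** *Let $P=\frac1N\sum_{j=1}^NP_j$ and $P'=\frac1N\sum_{j=1}^NP'_j$. Suppose that for each $J\subseteq[N]$ with $|J|\le k$, some orthogonal map $U_J$ takes $P_j$ to $P'_j$ for all $j\in J$. Then $P,P'$ are $k$-twins. If each $U_J$ also takes the feature marginal of $P$ to that of $P'$, they are strong $k$-twins.*

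*Proof.* Condition on the block indices of the $k$ labeled points, which have the same distribution under both laws. Let $J$ be the set of these indices. Applying $U_J$ turns the conditional sample from $P$ into the conditional sample from $P'$, and it preserves inner products. Under the additional hypothesis, it also turns independent unlabeled draws from $P$ into independent unlabeled draws from $P'$. □

## 5 How different can twins be?

Our idea is to let the signs of a weight vector encode an assignment to a system of equations. One twin will encode a satisfiable system and the other a random system. Any few equations of the random system can be solved, and flipping coordinates according to the solution will match the corresponding blocks.

Let $r=2^d-1$ with $d\ge2$, and identify $[r]$ with $\mathbb F_2^d\setminus\{0\}$. The Hadamard code is

$$\mathcal C=\big\{\big((-1)^{a\cdot i}\big)_{i\in[r]}:a\in\mathbb F_2^d\big\}\subseteq\{\pm1\}^r .$$

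It has three properties that we need:

1. It is a group of size $r+1$ under coordinatewise multiplication.
2. The entries of a uniform codeword are uniform and pairwise independent.
3. The entries of every codeword other than $\mathbf 1$ sum to $-1$.

For $r=3$, it consists of the sign vectors with product $1$.

We use the coordinate set $\Omega=[r]\times[n]$. A *design* $\pi$ assigns to each block $j\in[N]$ the $r$ coordinates $(i,\pi_j(i))$, $i\in[r]$. For $s\in\mathbb R^\Omega$, let $s^{(j)}\in\mathbb R^r$ be the restriction of $s$ to these coordinates. Call the design **$k$-solvable** if the following holds: for every $J\subseteq[N]$ with $|J|\le k$ and all $b_j\in\{\pm1\}^r$, there is $s\in\{\pm1\}^\Omega$ with $s^{(j)}\in b_j\mathcal C$ for all $j\in J$.

**Claim 2.** *Let $A,k\ge1$ be integers, $n=1000A^2r^3k$ and $N=An$. If the $\pi_j(i)$ are independent and uniform in $[n]$, the design is $k$-solvable with probability at least $2/3$.*

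The proof is in the Appendix. We now use this design to construct twins.

**Theorem 1.** *Let $k\ge2$, $0<\epsilon<1/2$ and $r=2^d-1\ge3$. There are $k$-twins $P,P'$ on the unit sphere of $\mathbb R^f$, with $f=O(r^6\epsilon^{-4}k)$, such that for $W=\sqrt{rf}$,*

$$\operatorname{err}(P)\le L_W(P)\le\frac1{r+1},\qquad\operatorname{err}(P')\ge\frac12-\epsilon. \tag{1}$$

*Under each law, the label is balanced and is a function of the features. The two laws have the same class-conditional means and covariances. If $r=3$, they have the same feature marginal and are strong $k$-twins.*

Choosing the smallest admissible $r$ with $r+1\ge1/\epsilon$ gives errors at most $\epsilon$ and at least $1/2-\epsilon$, with $f=O(k/\epsilon^{10})$ and $W^2=O(k/\epsilon^{11})$.

*Proof.* Take $A=\lceil8C_0^2r/\epsilon^2\rceil$ and draw a design as in Claim 2. The dimension is $f=rn=1000A^2r^4k$, as required. Independently, draw uniform vectors $b_1,\dots,b_N\in\{\pm1\}^r$.

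To sample from block $P'_j$, draw $y\in\{\pm1\}$ and $c\in\mathcal C$ uniformly and independently. Let $v$ vanish outside the coordinates of block $j$, and set

$$v^{(j)}=-\frac{y}{\sqrt r}\,b_jc. \tag{2}$$

Define $P_j$ in the same way with $\mathbf 1$ in place of $b_j$. Let $P,P'$ be the uniform mixtures of these blocks.

*The first representation is good.* Take $w=\sqrt r\,\mathbf 1\in\mathbb R^f$, which has norm $W$. Under $P$ we have $y\langle w,v\rangle=-\sum_ic_i$. This equals $1$ unless $c=\mathbf 1$, so $L_W(P)\le1/(r+1)$.

*The second is bad.* Let $Z$ be the supremum, over affine classifiers $h$, of $|\Pr_{P'}(h(v)\ne y)-1/2|$. Draw one point $(v_j,y_j)$ from each block $P'_j$, independently. Given the design and the $b_j$, the expected error of a fixed $h$ on these $N$ points is its error on $P'$. Jensen's inequality therefore gives

$$\mathbb EZ\le\mathbb E\sup_h\Big|\frac1N\sum_{j=1}^N\mathbb I[h(v_j)\ne y_j]-\frac12\Big|. \tag{3}$$

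Without the conditioning, these points are independent and identically distributed. Moreover, $y_j$ is independent of $v_j$, because $b_j$ is uniform in (2). Every fixed classifier thus has true error $1/2$ on their common law. By the VC bound,

$$\mathbb EZ\le C_0\sqrt{(f+1)/N}\le C_0\sqrt{2r/A}\le\epsilon/2 .$$

Hence $Z\le\epsilon$ with probability at least $1/2$. By Claim 2, we can fix an outcome in which $Z\le\epsilon$ and the design is $k$-solvable. This proves (1).

*They are twins.* Given $J$ with $|J|\le k$, choose $s$ with $s^{(j)}\in b_j\mathcal C$ for all $j\in J$. If $c$ is uniform in $\mathcal C$, then $s^{(j)}c$ is uniform in $b_j\mathcal C$. So $U_J=\operatorname{diag}(s)$ takes $P_j$ to $P'_j$, and Claim 1 applies.

*The remaining properties.* Since the design is 2-solvable and $\mathcal C$ has more than one coset, distinct blocks have distinct coordinate sets. Within a block, the two classes have disjoint supports because $-\mathbf 1\notin\mathcal C$. Thus $v$ determines $y$.

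Given $j$ and $y$, pairwise independence shows that $v^{(j)}$ has mean zero and covariance $I/r$, whatever $b_j$ is. So the class-conditional means and covariances agree.

Finally, if $r=3$ then $-yb_jc$ is uniform on $\{\pm1\}^3$. The feature marginal is therefore the same under both laws and is invariant under all sign flips. The second part of Claim 1 applies. □

## 6 How well can $k$ points predict the loss?

Theorem 1 concerns values of $k$ up to a small multiple of $W^2$. We now ask how quickly the uncertainty disappears as $k$ grows. The answer depends on the loss.

### 6.1 Predicting the margin loss

Training on $k$ points gives an upper bound of order $W/\sqrt k$. To match it, we need twins whose losses differ when $k$ is much larger than $W^2$. We also want them to have the same unlabeled distribution.

We use a block in $\mathbb R^4$ in which the unlabeled geometry favors weight vectors with an even number of negative entries, while the labels favor a particular sign for the last entry. Together, these preferences impose a parity equation on the first three entries.

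Let $H=\frac12\mathbf 1\mathbf 1^T-I$, a symmetric orthogonal $4\times4$ matrix with rows $h_1,\dots,h_4$. The vectors $\pm2h_i$ are exactly the eight sign vectors with product $-1$. For $\beta\in\{\pm1\}$, let $\mu_\beta$ be uniform on the following 30 labeled points:

* each of $\pm h_1,\dots,\pm h_4,\pm e_1,\pm e_2,\pm e_3$, once with each label;
* the two points $(e_4,\beta)$ and $(-e_4,-\beta)$.

Its labels are balanced, and its feature marginal does not depend on $\beta$. For $a\in\mathbb R^4$, direct summation gives

$$15\,\mathbb E_{(z,y)\sim\mu_\beta}(y\langle a,z\rangle)_+=g_\beta(a):=\|Ha\|_1+|a_1|+|a_2|+|a_3|+(\beta a_4)_+ . \tag{4}$$

**Claim 3.** *We have $g_1(\mathbf 1)=8$, and $g_\beta(a)\le4\|a\|$ for all $a$. If $\operatorname{sign}(a_1)\operatorname{sign}(a_2)\operatorname{sign}(a_3)\ne\beta$, then $g_\beta(a)\le\sqrt{14}\,\|a\|$.*

*Proof.* The first statement follows from $H\mathbf 1=\mathbf 1$. The second follows because $\|Ha\|_1$ and $\|a\|_1$ are both at most $2\|a\|$.

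For the third, if $\beta a_4\le0$ then $g_\beta(a)\le(2+\sqrt3)\|a\|\le\sqrt{14}\,\|a\|$. Otherwise the sign vector $\sigma$ of $a$ has product $-1$, so $H\sigma=\pm2e_i$ for some $i$. Let $\sigma'$ be the sign vector of $Ha$. Then $g_\beta(a)=\langle H\sigma'+\sigma,a\rangle$, and

$$\|H\sigma'+\sigma\|^2=8+2\langle\sigma',H\sigma\rangle\le12 .$$

The Cauchy–Schwarz inequality finishes the proof. □

Thus each violated equation costs a constant fraction of the best possible gain in its block. Summing over blocks gives our main result.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following hold for all $k\ge1$ and $W>0$.*

*(a) All $k$-twins satisfy $|L_W(P)-L_W(P')|\le\min(1,2W/\sqrt k)$.*

*(b) There are strong $k$-twins of dimension $O(k+W^2)$, with balanced labels and the same feature marginal, such that*

$$L_W(P')-L_W(P)\ge c_0\min(1,W/\sqrt k). \tag{5}$$

*Proof.* (a) Let $\hat L$ be the least training margin loss on $k$ points, over $\|w\|\le W$. It is a function of their labels and inner products, so $\mathbb E\hat L$ is the same for both twins. Evaluating the training loss at a population minimizer gives $\mathbb E\hat L\le L_W$. The Rademacher bound gives $L_W\le\mathbb E\hat L+2W/\sqrt k$. Both losses therefore lie in one interval of length $2W/\sqrt k$.

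(b) *The equations.* Let $K=\max(k,\lceil W^2\rceil)$. By Claim 2 with $r=3$ and $A=24$, there is a $K$-solvable design with $3n$ coordinates and $N=24n=C_1K$ blocks, where $C_1\ge1$ is absolute. For signs $\beta_1,\dots,\beta_N$, consider the equations

$$s^{(j)}_1s^{(j)}_2s^{(j)}_3=\beta_j,\qquad j\in[N], \tag{6}$$

in the unknown $s\in\{\pm1\}^\Omega$. Any $K$ of these equations have a common solution.

If the $\beta_j$ are independent and uniform, Hoeffding's inequality shows that a fixed $s$ violates fewer than $N/4$ equations with probability at most $e^{-N/8}=e^{-3n}$. There are only $2^{3n}$ assignments. We can therefore fix the $\beta_j$ so that every assignment violates at least $N/4$ equations.

*The representations.* Give each block a new fourth coordinate, used by no other block, and discard all unused coordinates. The dimension is now $f\le3n+N$. Let $D_i\ge1$ be the number of blocks that use coordinate $i$.

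Define the linear map $E_j:\mathbb R^4\to\mathbb R^f$ by sending the $m$-th basis vector to $e_i/\sqrt{D_i}$, where $i$ is the $m$-th coordinate of block $j$. Then $\|E_jz\|\le\|z\|$. For every $w$, the vectors $a^j=E_j^Tw$ satisfy

$$\sum_{j=1}^N\|a^j\|^2=\|w\|^2. \tag{7}$$

Let $P_j$ and $P'_j$ be the images of $\mu_1$ and $\mu_{\beta_j}$ under $E_j$. Their uniform mixtures $P,P'$ have the same feature marginal.

*They are strong twins.* Given $J$ with $|J|\le k$, let $s$ solve the equations (6) indexed by $J$. For every $j\in[N]$, put $\gamma_j=s^{(j)}_1s^{(j)}_2s^{(j)}_3$. Let $U_J$ multiply the original coordinates by $s$, and the fourth coordinate of block $j$ by $\gamma_j$.

On each block, this flips an even number of coordinates. It therefore permutes $\{\pm h_i\}$ and takes $\mu_1$ to $\mu_{\gamma_j}$. So $U_J$ preserves the feature marginal of every block, and it takes $P_j$ to $P'_j$ for $j\in J$. Claim 1 applies.

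*Their losses differ.* Note that $l(t)\ge1-t_+$, with equality when $t\le1$.

For $P$, put $\tau=W/(2\sqrt N)\le1/2$ and $w_i=\tau\sqrt{D_i}$. Every $a^j$ equals $\tau\mathbf 1$, so $\|w\|=W$ by (7), and all scores are $\pm\tau$. By (4) and Claim 3,

$$L_W(P)\le1-\frac{8\tau}{15}=1-\frac{4W}{15\sqrt N}. \tag{8}$$

For $P'$, take any $w$ with $\|w\|\le W$. Its signs violate at least $N/4$ of the equations (6). Claim 3, the Cauchy–Schwarz inequality and (7) give

$$\sum_{j=1}^Ng_{\beta_j}(a^j)\le\Big(16\cdot\frac{3N}4+14\cdot\frac N4\Big)^{1/2}W=\sqrt{15.5\,N}\;W .$$

Hence

$$L_W(P')\ge1-\frac{\sqrt{15.5}\;W}{15\sqrt N}. \tag{9}$$

Since $4-\sqrt{15.5}>1/16$, the gap is at least $W/(240\sqrt N)$. Finally, $N\le2C_1\max(k,W^2)$, which gives (5). □

The losses in this example are close to $1$, but this is not essential. Let $W\ge2$ and $0<p\le1$. Give the example total mass $p$, and divide the remaining mass equally between $(e_0,1)$ and $(-e_0,-1)$, where $e_0$ is a new coordinate. The resulting laws are still strong twins, and both have loss at most $p$.

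An optimal weight on $e_0$ can be taken in $[0,1]$, which leaves a norm budget of at least $\sqrt3\,W/2$ for the other coordinates. Bounds (8) and (9) hold for every budget up to $W$. The gap is therefore still $\Omega(p\min(1,W/\sqrt k))$.

### 6.2 Predicting the squared loss

One might suspect that averaging over episodes never improves on a single episode. The squared loss shows otherwise. Put $\theta=\mathbb E[yv]$ and $\Sigma=\mathbb E[vv^T]$, so that $\operatorname{tr}\Sigma\le1$. The squared loss of $w$ is

$$F(w)=1-2\langle\theta,w\rangle+w^T\Sigma w .$$

The profile reveals the moments

$$M_i=\theta^T\Sigma^i\theta=\mathbb E\Big[y_1y_{i+2}\prod_{m=1}^{i+1}\langle v_m,v_{m+1}\rangle\Big]. \tag{10}$$

The moment $M_i$ involves $i+2$ points but only two labels. The next claim, proved in the Appendix, shows that a few moments suffice.

**Claim 4.** *For every integer $j\ge1$, there is a polynomial $p$ of degree at most $2j-2$ such that $w=p(\Sigma)\theta$ satisfies $\|w\|\le W$ and $F(w)\le Q_W(P)+2W^2/j^3$.*

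**Theorem 3.** *Let $k\ge2$ and $W>0$.*

*(a) All $k$-twins satisfy $|Q_W(P)-Q_W(P')|\le\min(1,432\,W^2/k^3)$.*

*(b) There are $k$-twins of dimension $2k+4$, with balanced labels, such that*

$$Q_W(P')-Q_W(P)\ge\tfrac1{64}\min(1,W^2/k^3).$$

*(c) All strong $2$-twins satisfy $Q_W(P)=Q_W(P')$.*

*Proof.* (a) For $k=2$, both losses lie in $[1-2W\sqrt{M_0},\,1-2W\sqrt{M_0}+W^2]$, which suffices.

For $k\ge3$, let $j=\lfloor(k+1)/4\rfloor\ge k/6$, and take $p$ from Claim 4 for $P$. The norm and the loss of $p(\Sigma)\theta$ depend only on $p$ and $M_0,\dots,M_{4j-3}$. These moments involve at most $4j-1\le k$ points, so they agree for $P$ and $P'$.

Let $\Sigma',\theta'$ be the corresponding quantities for $P'$. Then $p(\Sigma')\theta'$ is feasible for $P'$ and has the same loss. Hence $Q_W(P')\le Q_W(P)+2W^2/j^3$. Exchanging the twins proves (a).

(b) Let $n=k+1$ and $\eta=\min(1,W/(2n^{3/2}))$. Use coordinates $(i,a)$ with $0\le i\le n$ and $a\in\{1,2\}$. The vectors

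$$z_{i,a}=(e_{i,a}-e_{i-1,a})/\sqrt2,\qquad i\in[n],$$

form two parallel paths. Let the projection $\Pi$ set coordinates $(0,1)$ and $(n,2)$ to zero. Let $\Pi'$ set $(0,1)$ and $(n,1)$ to zero.

To sample from $P_i$, independently draw a uniform $a$, a uniform sign $\sigma$, and a sign $\xi$ with mean $\eta$. Output $(v,y)=(\sigma\Pi z_{i,a},\sigma\xi)$. Define $P'_i$ using $\Pi'$ instead, and let $P,P'$ be the uniform mixtures over $i\in[n]$.

Any set of at most $k$ blocks omits some $i_0\in[n]$. Let $U$ exchange coordinates $(i,1)$ and $(i,2)$ for all $i\ge i_0$. Then $U\Pi=\Pi'U$, and $U$ permutes $\{z_{i,1},z_{i,2}\}$ for every $i\ne i_0$. By Claim 1, $P$ and $P'$ are $k$-twins.

Under $P$, the loss of $w$ is $1-\eta^2+\mathbb E(\eta-\langle w,\Pi z_{i,a}\rangle)^2$. The same formula holds under $P'$ with $\Pi'$.

For $P$, take $w_{i,1}=\sqrt2\,\eta i$ and $w_{i,2}=\sqrt2\,\eta(i-n)$. Then $\Pi w=w$, every inner product $\langle w,\Pi z_{i,a}\rangle$ equals $\eta$, and $\|w\|^2\le4\eta^2n^3\le W^2$. So $Q_W(P)=1-\eta^2$.

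For $P'$, we have $\sum_i\Pi'z_{i,1}=0$. By Jensen's inequality, the first path contributes at least $\eta^2/2$ to the expectation, for every $w$. The gap is thus at least $\eta^2/2\ge\frac1{64}\min(1,W^2/k^3)$.

(c) By (10), strong 2-twins share all the moments $M_i$. The comparison in (a) then holds for every $j$, and we let $j\to\infty$. □

## 7 Implications

**Alignment and congregation:** Take $k=2$ in Theorem 1. For every $\epsilon$, two representations of dimension $\operatorname{poly}(1/\epsilon)$ have the same $p_a(\alpha)$ and $p_c(\alpha)$ for all $\alpha$, and the same class means and covariances. Their best linear errors are at most $\epsilon$ and at least $1/2-\epsilon$. Any universally valid upper bound computed from these quantities is therefore at least $1/2-\epsilon$ on the good representation. Any universally valid lower bound is at most $\epsilon$ on the bad one. No refinement of the formulas can close this gap without further assumptions.

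**Many episodes vs one:** Any prediction of $L_W$ from the profiles with $k$ labels errs by at least $\frac{c_0}2\min(1,W/\sqrt k)$ on one of the twins in Theorem 2. Compare this with the training loss $\hat L$ from a single episode. Its bias is at most $2W/\sqrt k$. Replacing one example changes it by at most $W/k$, so the Efron–Stein inequality bounds its standard deviation by $W/\sqrt k$. In the worst case, exact population statistics and unlimited unlabeled data improve on this estimator by only a constant factor.

**Extrapolating from few-shot results:** On the twins of Theorem 1 with $r+1\ge1/\epsilon$, every learner based on inner products has the same learning curve for fewer than $k$ training examples. Yet with $k\cdot\operatorname{poly}(1/\epsilon)$ examples, minimizing the training error over affine classifiers achieves expected error at most $2\epsilon$ on $P$. No amount of data brings an affine classifier below $1/2-\epsilon$ on $P'$.

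The dimension in this example has the optimal order for fixed $\epsilon$. Indeed, the proof of Theorem 2(a), with the VC bound in place of the Rademacher bound, shows that the best errors of $k$-twins in $\mathbb R^f$ differ by $O(\sqrt{f/k})$.

**Theorem 2 vs 3:** For large $W$, prediction to a small constant accuracy needs statistics of $\Theta(W^2)$ points for the margin loss, but only $\Theta(W^{2/3})$ points for the squared loss.

The latter is smaller than the sample size needed to estimate the same quantity. To see this, let $n=W^2$ be an integer and label $100n$ basis vectors at random. The uniform distribution on all of them has $Q_W=0.81$. The uniform distribution on a random subset of $n$ of them has $Q_W=0$. The two cases look the same until a point repeats, which takes $\Omega(W)$ samples. Thus lower bounds on sample size do not imply the existence of twins.

## 8 Limitations, conclusion and future work

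We have determined, up to absolute constants, how accurately $k$-point geometry can predict the optimal margin loss and squared loss of a norm-bounded linear classifier. These are worst-case results. They do not contradict the correlations that Anonymous (n.d.) observes on real representations. They show that a general explanation of such correlations needs further assumptions on the representation. Our results also do not cover nonlinear classifiers, or measurements that depend on individual feature coordinates.

Two questions remain open. First, Theorem 1 gives errors of at most $\epsilon$ and at least $1/2-\epsilon$ for ordinary twins, but only at most $1/4$ and at least $1/2-\epsilon$ for strong twins. We do not know whether $1/4$ can be lowered in dimension $O(k)$. Second, the good classifier in Theorem 1 is not found by minimizing a convex surrogate, since both class means vanish. We have not determined the rates for the hinge and logistic losses.

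**Reproducibility:** This work contains no experiments. Apart from the standard results cited, every proof appears in the main text or the Appendix.

## REFERENCES

Anonymous. A theoretically grounded characterization of feature representations. Manuscript under double-blind review, n.d.

Albert Atserias and Anuj Dawar. Definable inapproximability: New challenges for Duplicator. *Journal of Logic and Computation*, 2019. arXiv:1806.11307.

Owe Axelsson and Gunhild Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 1986.

Yajie Bao, Yang Li, Shao-Lun Huang, Lin Zhang, Lizhong Zheng, Amir Zamir, and Leonidas Guibas. An information-theoretic approach to transferability in task transfer learning. In *ICIP*, 2019.

Eric Blais, Renato Ferreira Pinto Jr., and Nathaniel Harms. VC dimension and distribution-free sample-based testing. In *STOC*, 2021. arXiv:2012.03923.

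Andrej Bogdanov, Kenji Obata, and Luca Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. In *FOCS*, 2002.

Mireille Boutin and Gregor Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. *Advances in Applied Mathematics*, 2004.

Jin-Yi Cai, Martin Fürer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

Yair Carmon and John C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In *NeurIPS*, 2018. arXiv:1806.09222.

Xi Chen, Renato Ferreira Pinto Jr., Nathaniel Harms, Shyamal Patel, and Rocco A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

Nello Cristianini, John Shawe-Taylor, André Elisseeff, and Jaz Kandola. On kernel-target alignment. In *NIPS*, 2001.

Amit Daniely, Nati Linial, and Shai Shalev-Shwartz. From average case complexity to improper learning complexity. In *STOC*, 2014. arXiv:1311.2272.

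Mikhail Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.

Long-Kai Huang, Ying Wei, Yu Rong, Qiang Yang, and Junzhou Huang. Frustratingly easy transferability estimation. arXiv:2106.09362, 2021.

Weihao Kong and Gregory Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018. arXiv:1805.01626.

Facundo Mémoli and Tom Needham. Distance distributions and inverse problems for metric measure spaces. *Studies in Applied Mathematics*, 2022. arXiv:1810.09646.

Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar. *Foundations of Machine Learning*. MIT Press, 2018.

Alex Samorodnitsky and Luca Trevisan. A PCP characterization of NP with optimal amortized query complexity. In *STOC*, 2000.

Hannah Spinoza and Douglas B. West. Reconstruction from the deck of $k$-vertex induced subgraphs. *Journal of Graph Theory*, 2019.

Madhur Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *STOC*, 2009.

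Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, first edition, 2018.

Tongzhou Wang and Phillip Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. In *ICML*, 2020.

## A Appendix

### A.1 Proofs

*Proof of Claim 2.* For a set $J$ of blocks, call a coordinate *shared* if at least two blocks in $J$ use it. Call a nonempty set $J$ *crowded* if each of its blocks has at least three shared coordinates.

Suppose first that no set of size at most $k$ is crowded. We prove solvability by induction on $|J|$, the empty set being trivial. Choose $j\in J$ with at most two shared coordinates, and solve the constraints for $J\setminus\{j\}$. By pairwise independence, some element of $b_j\mathcal C$ agrees with this solution on the shared coordinates of $j$. Assign the other coordinates of $j$ according to that element. No other constraint in $J$ is affected.

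It remains to bound the probability that a crowded set exists. Fix $J$ with $|J|=m\le k$, and reveal its $rm$ coordinates one at a time. Call a draw a *repeat* if it equals an earlier draw. Given the past, each draw is a repeat with probability at most $m/n$.

If $J$ is crowded, at least $3m$ draws land on shared coordinates. A coordinate drawn $D\ge2$ times accounts for $D-1\ge D/2$ repeats. So there are at least $q=\lceil3m/2\rceil$ repeats. Since $2rm\le n$, this has probability at most

$$\binom{rm}{q}\Big(\frac mn\Big)^q\le\Big(\frac{erm^2}{qn}\Big)^q\le\Big(\frac{2rm}n\Big)^{3m/2}.$$

There are at most $(eAn/m)^m$ choices of $J$. The total probability is therefore at most

$$\sum_{m=1}^k\Big(\frac{8e^2A^2r^3m}{n}\Big)^{m/2}\le\sum_{m\ge1}\Big(\frac{8e^2}{1000}\Big)^{m/2}\le\sum_{m\ge1}4^{-m}=\frac13 .\qquad\square$$

*Proof of Claim 4.* Let $w^*$ minimize $F$ over the ball of radius $W$. The optimality conditions give $\lambda\ge0$ such that $Sw^*=\theta$, where $S=\Sigma+\lambda I$. Put $T=\lambda+1/j$. Since $\operatorname{tr}\Sigma\le1$, at most $j-1$ eigenvalues of $S$ exceed $T$.

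Let $\mathcal T_j$ be the Chebyshev polynomial of the first kind of degree $j$, and define

$$G(t)=\frac{T\,\big(1-\mathcal T_j(1-2t/T)\big)}{2j^2t}.$$

This is a polynomial of degree $j-1$. Substituting $t=T\sin^2\vartheta$ gives $G(t)=\sin^2(j\vartheta)/(j^2\sin^2\vartheta)$. Hence $G(0)=1$, and on $[0,T]$ we have $0\le G(t)\le1$ and $tG(t)\le T/j^2$. Now set

$$\rho(t)=\Big(1-\frac tT\Big)\,G(t)\prod_{\kappa>T}\Big(1-\frac t\kappa\Big),$$

where $\kappa$ ranges over the eigenvalues of $S$ that exceed $T$. Then $\rho(0)=1$ and $\deg\rho\le2j-1$.

The polynomial $\rho$ vanishes at every eigenvalue above $T$. The other eigenvalues lie in $[\lambda,T]$. On that interval, every factor of $\rho$ lies in $[0,1]$, and $1-t/T\le1/(jT)$. Therefore every eigenvalue $t$ of $S$ satisfies

$$0\le\rho(t)\le1,\qquad t\rho(t)\le\frac1{jT}\cdot\frac T{j^2}=\frac1{j^3}. \tag{11}$$

Write $1-\rho(t)=t\,q(t)$, and take

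$$w=(I-\rho(S))\,w^*=q(S)\,\theta .$$

This has the form $p(\Sigma)\theta$ with $\deg p\le2j-2$. By (11), $\|w\|\le\|w^*\|\le W$.

Put $\delta=\rho(S)w^*$, so that $w=w^*-\delta$. Since $\theta-\Sigma w^*=\lambda w^*$, expanding $F$ gives

$$F(w)-F(w^*)=2\lambda\langle w^*,\delta\rangle+\delta^T\Sigma\delta .$$

In an orthonormal eigenbasis of $S$ with eigenvalues $t_i\ge\lambda$, the right-hand side equals

$$\sum_i\big(2\lambda\rho(t_i)+(t_i-\lambda)\rho(t_i)^2\big)(w_i^*)^2\le2\sum_it_i\rho(t_i)(w_i^*)^2\le\frac{2W^2}{j^3}.\qquad\square$$
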